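# The VC-Dimension of k-Variable Pattern Languages Grows Subpolynomially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pattern languages with a fixed number $k$ of variables have unbounded VC-dimension. Mitchell, Scheffer, Sharma and Stephan proposed to measure how fast the dimension grows with the length of the words. We prove that on words of length at most $m$ it is $m^{o(1)}$, for every $k$ and every alphabet, with or without erasing. Thus the shortest shattered sets of $n$ words have superpolynomial length. The proof rests on a bound for word equations: in any fixed number of unknowns, an independent system whose equations and witnesses have length at most $m$ has $m^{o(1)}$ equations. It follows that $k$-variable patterns are properly and agnostically learnable from $m^{o(1)}$ examples, and that a pattern of minimum error on a sample of size $N$ can be found in time $2^{N^{o(1)}}$.

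## 1 Introduction

Angluin's pattern languages [3] are hard to learn in general. Finding a consistent pattern is NP-hard [14], and Schapire [19] gave a hardness result that is independent of the hypothesis representation. The classical remedy is to fix the number $k$ of variables. Kearns and Pitt [13] learn this class under product distributions on the substitutions.

Mitchell, Scheffer, Sharma and Stephan [16] showed that even one variable makes the VC-dimension unbounded. They therefore introduced $vcdws(n)$, the least word length at which $n$ words can be shattered. They obtained exponential lower bounds for one variable over a unary alphabet and for a bounded number of variable *occurrences*. They also proved $vcdws(n)\le(3n+2)2^n$ for two variables and two letters. Golovnev, Göös, Reichman and Shinkar [9] later studied the VC-dimension of substring matching.

These lower bounds do not cover $k$ variables that repeat freely. For that class the bound in [16] is of order $n/\log n$, in the nonerasing case. It comes from counting patterns, and counting cannot give more than a linear bound, since exponentially many patterns can generate one word. We know of no earlier superlinear bound for $k\ge2$ over two or more letters. We prove that $vcdws$ exceeds every polynomial.

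The problem leads to word equations. Independent systems of word equations are finite [2, 10], and it is an old question how large they can be [5]. A constant bound is known for three unknowns [17]; see also [11]. For more unknowns, Saarela [18] and Holub and Žemlička [12] gave bounds that are quadratic and linear in the length of an equation, for solutions of maximal rank. Our bound is subpolynomial and has no restriction on rank. Unlike theirs, it also involves the length of the witnesses.

Several tools are borrowed. The moves of Section 4 are a form of Adian's algorithm [1] and of subword reversing [6]. The forest of first letters comes from the graph lemma, and the linear encoding in Lemma 5 is close to the polynomial method; see [18] for both. Lemma 7 is a finite variant of a theorem of Mignosi, Restivo and Salemi [15]. Counting by small subsamples is the idea of sample compression [8].

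Section 3 reduces the VC-dimension bound to word equations. Sections 4–6 prove the bound on equations, and Section 7 treats learning.

## 2 Preliminaries

A *$k$-variable pattern* is a nonempty word over an alphabet $\Sigma$ and $k$ variables. Its *erasing* language consists of its images under all substitutions of words for the variables. For its *nonerasing* language, the substituted words must be nonempty. For a class of languages, $vcdws(n)$ is the least $m$ such that the class shatters some $n$ words of length at most $m$.

**Independent Systems.** Equations $U_i=V_i$ with $U_i,V_i\in X^*$, $1\le i\le d$, are *independent* with *witnesses* $h_1,\dots,h_d:X^*\to\Sigma^*$ if these morphisms satisfy $h_j(U_i)=h_j(V_i)$ exactly when $i\ne j$.

**Periods.** By the theorem of Fine and Wilf [7], a word of length at least $p+p'$ with periods $p,p'$ has period $\gcd(p,p')$. Suppose a word has least period $p$ and length at least $2p$. Then its periods up to half its length are multiples of $p$, its factors of length at least $2p$ have least period $p$, and equal factors of length $p$ start at positions congruent modulo $p$.

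**Signs.** For fixed $K$, any $n$ affine functions on $\mathbb R^K$ have $O(n^K)$ sign patterns.

## 3 VC-dimension of k-variable pattern languages

**Theorem 1.** *Fix $k$ and $\alpha>0$. Over any alphabet, the erasing or nonerasing $k$-variable pattern languages cut out at most $(sm)^{O(m^\alpha)}$ subsets of any $s$ words of length at most $m$, where $m\ge2$. Hence their VC-dimension on such words is $m^{o(1)}$, and $vcdws$ grows faster than every polynomial.*

**Theorem 2.** *Fix $K$ and $\beta>0$, and let $m$ be sufficiently large. An independent system in $K$ unknowns with $|U_i|,|V_i|,|h_j(x)|\le m$ for all $i,j,x$ has at most $m^\beta$ equations.*

We first deduce Theorem 1 from Theorem 2. A *test* is a pair $(u,w)$ of a substitution and a word, where $w$ and all $u(x)$ have length at most $m$. A pattern $\pi$ *passes* it if $u(\pi)=w$. Call $\pi$ *short* if $|\pi|\le(k+1)m$, allowing the empty pattern here.

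**Lemma 3.** *Short patterns pass at most $(t+1)^{O(m^\alpha)}$ different subsets of any $t$ tests.*

**Proof:** Let $S$ be the set passed by a short $\pi$. Take a minimal $S_0\subseteq S$ such that every short pattern passing $S_0$ passes $S$. Then $S$ is the set of tests passed by all these patterns, so $S_0$ determines $S$.

Write $S_0=\{(u_j,w_j):j\le d\}$. By minimality, for each $i$ some short $\pi_i$ passes every test of $S_0$ except the $i$-th. The constants of $\pi,\pi_1,\dots,\pi_{d-1}$ all occur in $w_d$. Encode these at most $m$ letters by distinct words of equal length $O(\log m)$ over two new letters, and leave the other letters unchanged.

Regard the two new letters as unknowns that are mapped to themselves. The encoded equations $\pi=\pi_i$, $i<d$, are independent in $k+2$ unknowns, with the encoded $u_j$ as witnesses. Theorem 2 gives $d=O(m^\alpha)$. ∎

**Proof of Theorem 1:** For each given word $w$, take all tests $(u,w)$ in which $u$ assigns factors of $w$ to the variables, nonempty ones in the nonerasing case. There are at most $s(m+1)^{2k}$ tests, and those passed by a pattern determine which given words it generates.

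A pattern with more than $m$ constants passes no test. A variable with more than $m$ occurrences is erased in every test passed. Deleting all such variables leaves a short pattern, so long patterns cost only a factor $2^k$ in Lemma 3. Finally, $2^s\le(sm)^{O(m^\alpha)}$ implies $s=O(m^\alpha\log m)$. ∎

## 4 Independent systems of word equations

We maintain relations that hold for many witnesses. From an equation that fails for just one witness, we extract a relation joining two letters that were not joined before. The difficulty is that different witnesses order the positions of an equation differently. We pay once to make their lengths nearly proportional. After that, we repeatedly improve the precision at negligible cost.

Fix $0<\alpha<1$ and put $\varepsilon=m^{-\alpha}$. Constants may depend on $K$ and $\alpha$, and $m$ is large. A number is *modest* if it is at most $\exp((\log\log m)^{O(1)})$. Modest numbers are $m^{o(1)}$, and $n^{O(\log n)}$ is modest whenever $n$ is.

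At the cost of a factor $2^K$, all witnesses erase the same unknowns, which we delete. Fix $x_0\in X$, and measure lengths on index $j$ in units of $|h_j(x_0)|$. Let $\ell(u)$ be the vector of the lengths of the words $h_j(u)$. A *point* is an integer combination of the vectors $\ell(x)$, $x\in X$. Distinct $j$-th coordinates of points differ by at least $1/m$. All points constructed below have size $m^{O(1)}$.

Replace every letter of $\Sigma$ by its $m^4$-th power. This leaves $\ell$ unchanged, and a letter now has length between $m^{-5}$ and $m^{-4}$.

**Stages.** A *stage* consists of:

- a set $J$ of indices, to which all vectors are restricted;
- an alphabet $Y\supseteq X$ of modest size, with nonerasing extensions of the $h_j$, $j\in J$, such that each $\ell(y)$ is a point of size $m^{O(1)}$;
- relations $xU=yV$ between infinite words over $Y$, true for all $j\in J$, whose edges $\{x,y\}$ form a forest on $Y$.

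Its *potential* is the number of trees plus the dimension spanned by the points. Initially $Y=X$, there are no relations, and the potential is at most $2K$.

**Proposition 4.** *If a stage has $|J|\ge\varepsilon^{-K-2}$, there is a stage of smaller potential with at least $\varepsilon^{K+2}|J|$ indices.*

This gives $d\le2^Km^{2K(K+2)\alpha}$, and hence Theorem 2.

To start its proof, note that the $j$-th coordinate of a point is a linear function of $(\ell(x)_j)_{x\in X}\in\mathbb R^K$. Compare every $\ell(y)_j$ with the powers of $1+\varepsilon$, and keep the most frequent sign pattern. At the cost of a modest multiple of $\varepsilon^{-K}$, we get

$$\max_j\ell(u)_j\le(1+\varepsilon)\min_j\ell(u)_j\qquad(u\in Y^*).\tag{1}$$

If a nonzero point vanishes on at least $\varepsilon|J|$ indices, restricting to them lowers the dimension. So assume

$$\text{every nonzero point vanishes on fewer than }\varepsilon|J|\text{ indices}.\tag{2}$$

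Call $I\subseteq J$ *large* if $|J|/|I|$ is modest. By (2) we can *fix the signs* of a modest number of points. This means passing to a large subset on which each nonzero one is positive throughout or negative throughout.

An *extension* adds a modest number of letters as in a stage, defined on a large set. It also adds relations, true on that set, whose edges connect every new letter to $Y$. Extensions do not increase the number of components. Their letters need not satisfy (1).

**Zigzags.** A *fork* $(q;B,A)$ consists of a point and two infinite words. Each fork is declared *active* or *inert*. Active forks use words over $Y$, while inert forks may use an extension.

A *zigzag on $I$* is a sequence of forks $F_a=(q_a;B_a,A_a)$, $1\le a\le n$, together with finite words $v_1,\dots,v_n$ for each $j\in I$. We require that $|v_a|-q_{a,j}$ be independent of $a$ and that

$$v_ah_j(A_a)=v_{a+1}h_j(B_{a+1}).$$

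Its *rays* are $w_0=v_1h_j(B_1)$ and $w_a=v_ah_j(A_a)$, regarded as tuples over $j\in I$. It is a *loop* if $w_0=w_n$. Positions in rays are given *heights* so that $v_a$ ends at height $q_{a,j}$. Clearly,

$$\text{if all forks have }j\text{-height at least }t,\text{ all rays agree on }j\text{ up to }t.\tag{3}$$

Zigzags can be reversed and concatenated. A loop with two equal rays can be cut into two loops.

**Values.** A *window* $W$ is a finite union of sets $\{p:p_j\le t\}$ or $\{p:p_j<t\}$. Choose a root in each tree. We define elements $\varphi_W(p,y)$ of the free group on the pairs (point, root), and extend them to words by

$$\varphi_W(p,yU)=\varphi_W(p,y)\,\varphi_W(p+\ell(y),U).$$

For $p\notin W$, put $\varphi_W(p,y)=1$, so that infinite words give finite products. For $p\in W$, a root $y$ gets the generator $(p,y)$. The other letters are determined by requiring $\varphi_W(p,xU)=\varphi_W(p,yV)$ for every relation of the forest. This recursion is well founded: use induction on the number of points $p+\ell(u)$ in $W$, and then on the distance from the root.

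For $p\in W$, the element $\varphi_W(p,y)$ is thus the generator at $p$ for the tree of $y$, times generators at strictly higher points. Shrinking $W$ sets the generators outside it to $1$.

The *value* $\varphi_W(Z)$ is the product of $\varphi_W(q,B)^{-1}\varphi_W(q,A)$ over the active forks of $Z$. Let $\operatorname{val}_j(Z)$ be the least $t$ for which the value in $\{p_j\le t\}$ is nontrivial, or $\infty$ if there is none. Translating all forks by $c$ adds $c_j$ to $\operatorname{val}_j$.

The *future* of $Z$ consists of the points $q+\ell(u)$, where $q$ is the point of an active fork and $u\in Y^*$. Values involve only generators in the future. So triviality in $W'$ implies triviality in $W$ whenever all future points in $W$ lie in $W'$. This is how we pass between indices.

**Moves.** An active fork $(q;B,A)$ is *stuck* if the first letters of $B$ and $A$ lie in different trees. Otherwise let $T_1=T_1',\dots,T_t=T_t'$ be the relations along the path between these letters, possibly with $t=0$. A *push* replaces the fork by

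$$(q;B,T_1),\ (q;T_1',T_2),\ \dots,\ (q;T_t',A),$$

and then replaces each of these forks $(q;yB',yA')$ by $(q+\ell(y);B',A')$. Values are unchanged. The $t$ new rays are *cells* with *birth* $q$. The $i$-th has *type* $T_i=T_i'$, and from its birth on it spells the image of $T_i$.

Two active forks $F_a,F_{a'}$ at the same point $q$, with $a<a'$, define a *split*. Its *inner part* is $(q;B_{a'},A_a),F_{a+1},\dots,F_{a'-1}$. Its *outer part* arises by replacing $F_a,\dots,F_{a'}$ with $(q;B_a,A_{a'})$. The value of the zigzag is a conjugate of the inner value times the outer value.

The split is *valid* if $v_a=v_{a'}$ on all of $I$. In that case the inner part is a loop and the outer part is a zigzag. The new fork in either part is regarded as a child of $F_a$.

A *move* is a push or the passage to one part of a valid split. Moves within a fixed window terminate. Indeed, give an active fork the weight $(|Y|+1)^f$, where $f$ counts its future points in the window. Every move lowers the total weight.

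A descendant $(q+\ell(u);B,A)$ of a fork at $q$ can be *lowered* to $(q;uB,uA)$ without changing rays or values. Lower all forks to their original ancestors, and split neighbours that have the same ancestor. This shows:

> (L) After any moves, all descendants of an original fork can be replaced by one fork at its point. The value changes only by conjugates of values of one-fork loops at that point.

**Lemma 5.**

(a) *Suppose all inert forks have $j$-height at least $t$. If the value in $\{p_j<t\}$ is trivial, the end rays agree on $j$ up to $t$. If a split at $j$-height $t$ has trivial inner value in this window, then $v_a=v_{a'}$ on $j$. For a loop, the same holds with the outer value.*

(b) *Let $q$ be the point of a lowest active fork on some index of $I$. Suppose all active forks at $q$ are stuck and all inert forks are at least $q$ on $I$. If the value in $W(q)=\{p:p_i\le q_i\text{ for some }i\in I\}$ is trivial, there is a valid split at $q$.*

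**Proof:** (a) Record a word placed at given heights by the formal sum of the pairs (height, letter), over its letters that start below $t$. The records of the words $h_j(y)$ placed at $p_j$ obey the recursion for $\varphi$. They are therefore its images under a homomorphism.

The value of $F_a$ maps to the record of $w_a$ minus that of $w_{a-1}$. For inert forks both sides are zero. The sum telescopes, which proves the first claim. The inner value maps to the record of $v_{a'}$ minus that of $v_a$. In a loop, the outer value maps to the negative of this.

(b) The value has the form $g_0z_1g_1\cdots z_rg_r$ with $r\ge1$. Each $z_i$ is a nontrivial word in generators at $q$, coming from a stuck fork, and no $g_i$ involves these generators. By the normal form in a free product, $g_i=1$ for some $0<i<r$.

The corresponding split has inner value conjugate to a word in generators at $q$. This value is trivial in $\{p_j<q_j\}$ for every $j\in I$, so (a) applies. ∎

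**States.** From now on, heights and $\operatorname{val}_j$ are measured from an *offset* $o\in\mathbb R^I$. Write $\operatorname{osc}$ for the largest coordinate minus the smallest. A point with height vector $p$ is *$\omega$-level* if

$$\operatorname{osc}(p)\le\omega+\varepsilon\max(0,\max_i p_i).$$

This property survives restriction of $I$. If such a point has one height at most $t\le\omega/(3\varepsilon)$, all its heights are at most $t+2\omega$. If its heights are at least $-\lambda$, then (1) shows that its future is $(\omega+\varepsilon\lambda)$-level.

An *$\omega$-state* is a loop on a large set, with an offset and a modest number of forks, such that:

- active forks are $\omega$-level and have heights at least $-\lambda$, where $\lambda/\omega$ is modest;
- inert forks have heights at least $\omega\log^2m$;
- $\operatorname{val}_j\le0$ for some index $j$ of the set.

**Lemma 6.** *If there is an $\omega$-state with $m^{-2}\le\omega\le m^2$, there is an $\omega'$-state with $\omega'\le\varepsilon^{1/2}\omega$.*

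The next two sections prove this lemma.

**Proof of Proposition 4:** Take $i\in J$. By (2), $\ell(U_i)=\ell(V_i)$. The fork $(0;U_ix_0^\infty,V_ix_0^\infty)$ is a loop on $J\setminus\{i\}$. On index $i$, its rays differ below height $m^2$. By Lemma 5(a) and (1), it is an $m^2$-state for the constant offset $2m^2$. Applying Lemma 6 a constant number of times gives an $\omega$-state on a large set $I$ with $\omega<m^{-2}$.

All active forks having some height at most $2\omega$ have all their heights in $[-\lambda,4\omega]$. This interval is shorter than $1/m$. By (2), these forks lie at a single point $q$. Every other fork is strictly above $q$ on $I$.

The nontrivial value now involves only the first letters of the forks at $q$. Hence there are cyclically consecutive forks $(q;B,A)$ and $(q;B',A')$, possibly the same fork, such that $A$ and $B'$ begin in different trees.

Let $F_1,\dots,F_t$ lie between them. By (3), their words $v_a$ extend the common word $v$ at $q$. Add letters $u_a$ with $v\,h_j(u_a)=v_a$. The relations

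$$A=u_1B_1,\qquad u_aA_a=u_{a+1}B_{a+1},\qquad u_tA_t=B'$$

hold on $I$; if $t=0$, use $A=B'$. They connect all the new letters to $Y$ and join two trees. A spanning forest of all our relations gives the next stage. ∎

## 5 Shortening zigzags

Moves can create very many forks. We show that this forces periodicity, which can then be used to shorten the zigzag.

**Lemma 7.** *Suppose every position in an interval of a word ends a fourth power of period at most $p$, counted in letters. Then the interval can be cut into $O(\log 2p)$ pieces, each having a period at most $p$.*

**Proof:** Let $p(t)$ be the least such period at $t$. The root of that power is primitive. Put $P=p(t)$ and $P'=p(t-P)$. The same $3P$ letters precede both positions, so $4P'>3P$ by minimality. If $P'\le2P$, the theorem of Fine and Wilf gives $P'=P$.

Start at the right end and repeat $t\mapsto t-p(t)$. At each step the period stays the same or more than doubles. While it stays the same, the overlapping powers form one periodic piece. ∎

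Let $\sigma\ge m^{-3}$, let $R$ be modest, and put $\sigma_i=R^i\sigma$, where $\sigma_7\le m^2$. A zigzag $Z_0$ on a large set $I$, with $n$ forks and $R\ge(n+|Y|)\log^3m$, is *flat* if the following hold for some $j_0\in I$:

- its future is $\sigma$-level, and its inert forks have heights at least $\sigma_6$;
- $Z_0$ and everything obtainable from it by moves has $\operatorname{val}_{j_0}\ge0$;
- it is either a single active fork (the *open* case) or a loop with $\operatorname{val}_{j_0}=0$ (the *closed* case).

**Lemma 8.** *A closed flat zigzag yields an $\omega'$-state with $\omega'\le\sigma_2$. An open one either yields such a state or can be replaced by a zigzag over an extension, with the same end rays and heights at least $-2\sigma_4$. The replacement has a modest number of forks, bounded independently of $R$. It requires only discarding a fraction $O(\log m/R)$ of $I$ and fixing the signs of a modest number of points.*

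**Proof:** We may prefix all words with a long common word, so that all heights considered below exist.

**Step 1: Raising.** Call a point *low* if some height is below $-3\sigma$. If a future point $q$ is low, all future points in $W(q)$ have negative heights. So every zigzag obtained by moves has trivial value in $W(q)$.

While low forks exist, push one if possible. Otherwise Lemma 5(b) supplies a valid split at a low point. Among all such splits take one, at $q$ say, that encloses the fewest forks. Then

$$\text{every enclosed fork has }j\text{-height at least }\min(q_j,-3\sigma)\text{ for every }j.\tag{4}$$

If not, Lemma 5(b), applied at a $j$-lowest fork of the inner loop, would give a smaller split.

In the open case keep the outer part. In the closed case keep a part with $\operatorname{val}_{j_0}=0$. We end with a zigzag $Z_1$ without low forks. By (3), its rays share a *common word* up to height $-3\sigma$ on each index.

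For $j\in I$ and $z\le-3\sigma$, define the *slice* $S$ by following the same process from $Z_0$:

- Carry out the moves made at $j$-height below $z$.
- Ignore the other pushes and passages to outer parts.
- At any other passage to an inner part, restrict $S$ to the stretch between the ancestors of the two forks, inclusive.

By (4), $S$ and the current zigzag always have the same forks below $z$. Every other current fork descends from a fork of $S$, in an order-preserving way. At the end, all forks of $S$ have $j$-height at least $z$, and every fork of $Z_1$ has an ancestor in $S$.

The two end rays of $S$ and the rays of $Z_0$ are called *plain*. The other rays of $S$ are cells. A fork of $S$ next to a cell has a point $p+\ell(y)$, where $p$ is the point of the push that created it. Here $p_j<z$, and $p-b\in\ell(Y^*)$ for the birth $b$ of each adjacent cell.

**Step 2: Short paths to old rays.** Let $z$ be a position of the common word on $j$, and let $\theta\le\sigma_2$. The *age* of a cell of $S$ is $z-b_j$. An *anchor* is a plain ray or a cell of age greater than $\theta$.

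From the right ray of an active fork $F$, follow $S$ rightwards to the first anchor. Repeatedly delete stretches between cells with the same type, birth and words. Call the result the *spur* of $F$.

*Claim.* There is a modest $n_1$, independent of $R$, with the following property. Unless the required state exists, all but a fraction $\varepsilon^{1/2}$ of the indices $j$ satisfy this: if no fourth power of period at most $\theta/50$ ends at $z$ in the common word, then every spur has at most $n_1$ forks.

Let $\mu$ range over the integer powers of $1.01$ in $[m^{-6},\sigma_2]$. A *$\mu$-pair* is a zigzag on $I$ with at most $n_1$ forks, all active, satisfying these conditions:

- Its end rays spell the same type $T$ from births $b$ and $b+c$, where $c\ne0$ and $|c_i|\le\mu/50$ on $I$.
- Relative to the offset $b$, its forks are $(\mu/50)$-level and have heights at least $0.9\mu$.

For each $(T,\mu)$, fix a reference pair if one exists. Call $j$ *exceptional* if the difference $c$ of some reference pair vanishes at $j$. By (2), at most a fraction $\varepsilon^{1/2}$ of $I$ is exceptional.

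Suppose $j$ is not exceptional and a spur contains a $\mu$-pair $g$ whose end cells have ages in $[\mu,1.01\mu)$. We show that a fourth power of period at most $\mu/50$ ends at $z$. If $c_j\ne0$, this follows from (3).

Suppose $c_j=0$. Let $g'$ be the reference pair, oriented so that its difference has $c'_j>0$, and translated to start at $b$. On each index, $c_i$ and $c'_i$ are multiples of the least period of the first $0.8\mu$ of $h_i(T)$. In both pairs, replace everything below the earlier birth by a high power of the corresponding period word. Varying this power realizes the loop

$$g\,(g'+c)\,(g+c')^{-1}\,g'^{-1}.$$

If its value in $\{p_j<z\}$ is nontrivial, it is a $\mu$-state for the offset $b+2\mu$, and we are done.

Otherwise, since $g$ and $g+c'$ lie outside this window, $g'+c$ and $g'$ have equal values. Translation by $c$ preserves the window and permutes its generators with infinite orbits. It therefore fixes no nontrivial element, so $g'$ has trivial value. By Lemma 5(a), the first $z-b_j$ of $h_j(T)$ has period $c'_j$. This gives the fourth power.

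It remains to find such a pair in every long spur. Put $\delta(p)=p-p_j(1,\dots,1)$. Consider at most $n_1$ consecutive cells of age at most $\theta'$. Their births, and the push points of the adjacent forks, have $j$-heights in $[z-\theta',z]$. By (1), their vectors $\delta$ differ coordinatewise by $e=O(n_1\varepsilon\theta')$. Moreover, if $\delta$ is any one of them,

$$\text{these forks have heights at least }z+\delta-O(e),\tag{5}$$

and they are $O(e)$-level relative to any of the births.

Let $\theta_s=\varepsilon^{s/2}\theta$, and let $D=O(|Y|\log m)$ exceed the number of pairs $(T,\mu)$. We bound the number of consecutive cells of age at most $\theta_s$ by $N_s$. Here $N_s=0$ when $\theta_s<m^{-5}$, and $N_s=D(N_{s+1}+1)$ otherwise. The recursion has constant depth, so it gives a modest bound $n_1>N_0$.

Suppose such a stretch contains $D$ cells older than $\theta_{s+1}$. By induction, $D$ successive ones span at most $N_s$ rays. Two have the same type and ages in one interval $[\mu,1.01\mu)$. Since $e=O(n_1\varepsilon\theta_s)=o(\mu)$, they satisfy the estimates for a $\mu$-pair. Their births differ, since otherwise (3) makes them equal cells, and those were removed. So they form a pair, contrary to the hypothesis. The Claim follows.

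We record one consequence. If a spur of at most $n_1$ forks ends in a cell with birth $b$, then

$$\text{that cell agrees with the word }v\text{ of }F\text{ up to }b+\theta/2\text{ on every index}.\tag{6}$$

For an empty spur this follows from (1). Otherwise apply (3) and (5) with $\theta'=\theta$. If $p$ is the push point of the last fork, (1) gives $b\le z+\delta(p)-\theta/(1+\varepsilon)$, which proves (6).

**Step 3: Colours.** Discard the exceptional indices. We choose an index $j_1$, a position $z\in[-\sigma_4,-\sigma_3]$ and a threshold $\theta$ to which the Claim applies. If this is possible with $\theta=\sigma_2$, do so.

Otherwise Lemma 7 applies on every index. Divide the interval into blocks of length $\sigma_3$. On some block, the common word has a period at most $\sigma_2/50$ for all but a fraction $O(\log m/R)$ of the indices. Discard that fraction.

Choose $j_1$ whose least period $P_*$ on the block is largest, and put $\theta=10P_*$. Some $z$ in the middle third of the block ends no fourth power of period at most $\theta/50$. Otherwise Lemma 7 would give a factor of length $2P_*$ with period less than $P_*$.

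Take the slice for $(j_1,z)$. Lower each active fork of $Z_1$ to its ancestor $F=(q;B_F,A_F)$ in this slice. Replace the resulting fork $(q;uB,uA)$ by

$$(q;uB,A_F),\quad\text{the spur of }F,\quad\text{its reverse},\quad(q;A_F,uA).$$

The new zigzag $Z_2$ has the same end rays and values. Its active forks are $\sigma$-level and have heights at least $z-\sigma$. We now reserve the term anchor for the rays at which the spurs turn. They occur at distances at most $2n_1+n+2$.

Colour the anchors as follows:

- Each plain ray has its own colour.
- Cells of age at most $\sigma_2$ are coloured by type. These colours are *young*, and they occur only if a block was chosen.
- Older cells are coloured by type and by the interval $[\mu,1.01\mu)$ containing their age, where $\mu$ is a power of $1.01$.

There are $r=O(n+|Y|\log m)$ colours.

Fix a colour of cells and an index, and let $Q$ be the common word up to $z-\sigma_1$. Consider its suffix starting at the beginning of the block for a young colour, or at the earliest birth otherwise. This suffix has length at least $\sigma_2/2$. Let $P$ be the suffix of $Q$ whose length is its least period, and put $\Pi=QP^\infty$.

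All births of the colour are congruent modulo $|P|$. For a young colour this follows from (6), since $\theta/2\ge|P|$. For another colour, each nonzero difference from the earliest birth is a period of the suffix and is less than half its length.

If $e\ge-\sigma_2/2$ is a multiple of $|P|$, define the *shift* by $e$ to replace the prefix $Q$ of a word by the prefix of $\Pi$ of length $|Q|+e$. Each anchor of the colour spells $\Pi$ up to its birth and then its type. Hence shifting by the difference of two births takes one anchor to the other. Shifts fix $\Pi$.

In particular, anchors with the same colour and birth are equal. Remove such repetitions, and repetitions of plain anchors. In the open case delete the stretch between them. In the closed case cut the loop and keep a part that is *essential*, meaning that its value in $\{p_{j_0}\le0\}$ is nontrivial.

**Step 4: Exits.** Call two anchors *twins* if they have the same colour and fewer than $r$ anchors lie between them. Any $r+1$ consecutive anchors include twins. In each colour having twins, choose a twin with the earliest birth $b_0$ on $j_1$, together with a partner.

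Fix the signs of their birth difference and of the differences between the intervening fork points. List these forks as $F_1,\dots,F_t$, from the earlier birth to the later, and let $c>0$ be the birth difference. Let $q$ be the lowest fork point and $v$ its word. Add letters $u_a$ with $v\,h_j(u_a)=v_a$, omitting $u_a$ when $q_a=q$.

The last ray is the shift of the first by $c$. Their common prefix $v$ is therefore a prefix of $\Pi$. If a new letter $y$ stands for the next $c$ of $\Pi$, then $\Pi=v\,h_j(y)^\infty$ and

$$u_aA_a=u_{a+1}B_{a+1},\qquad u_tA_t=y\,u_1B_1.$$

These relations connect every new letter to an existing one, so they define an extension. The fork $(q+c;u_1B_1,y^\infty)$ joins the last ray to $\Pi$. Hence the chosen twin is joined to $\Pi$ by at most $t+1$ forks.

For any twin of this colour, with birth $b$, shift this zigzag by $b-b_0$. Call the result its *exit*, and call $(b-b_0)_{j_1}\ge0$ its *delay*. Births are $\sigma$-level, so the shift is at least $-2\sigma$ on every index. The exit has heights at least $z+\text{delay}-3\sigma$.

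In the open case, walk along $Z_2$. At the first twin, take its exit and return through the exit of the last twin of that colour. Continue in this way. Each colour is used at most once, and we pass at most $r+1$ anchors before meeting the next twin. This proves the open case.

**Step 5: The closed case.** Call a colour *fast* if it is young or has two births within $\sigma_1$ on $j_1$. For each colour of the latter kind, discard the indices on which one chosen such difference vanishes. Every fast colour now has $|P|\le\sigma_2/50$. By the theorem of Fine and Wilf, all fast colours have the same $P$ and $\Pi$.

A twin is *late* if its delay is at least $\sigma_5$ for a fast colour, or at least $\sigma_6$ for another colour. At every late twin, insert its exit and the reverse, declaring these forks inert. Mark the turning ray $\Pi$ by its colour, using one mark for all fast colours. Cut at equal marks, keeping an essential part, until no mark repeats.

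The resulting loop $Z$ has $\operatorname{val}_j(Z)\le2\sigma$ on every remaining index. Call its fast twins that are not late *core anchors*. Any other colour has at most $R^5+1$ twins that are not late. So the *arcs* between consecutive core anchors have modest size. If there are at most $r+1$ core anchors, $Z$ itself has modest size, and the last paragraph of the proof applies to it.

Otherwise remove the arc containing the fast mark, or any arc if that mark is absent. In the remaining path, two of the first $r+1$ core anchors have the same colour. Let $g$ be the stretch between them and $c\ne0$ their birth difference. Choose an index $j$ and an orientation with $c_j>0$. Insert a high power of $P$ after $Q$ in all words, so that we can shift freely in both directions.

From a core anchor $a$, follow the path to the start of $g$. At each core anchor, jump to the last one of the same colour on the way, and shift everything that follows so that the rays match. This gives a zigzag $f_a$ of at most $r$ shifted arcs. Each jump has size at most $2\sigma_5$ and oscillation at most $2\sigma$.

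Follow $f_a$, then the matching shift of $g$, then $(f_a+c)^{-1}$. This is a zigzag $g_a$ from $a$ to its shift by $c$. For every arc $E$ of $Z$, from $a$ to $a'$ say, we get a loop of modest size

$$g_a\,(E+c)\,g_{a'}^{-1}\,E^{-1}.\tag{7}$$

Suppose all these loops have trivial value in $\{p_j\le\operatorname{val}_j(Z)\}$. Multiplying around $Z$ shows that $Z+c$ and $Z$ have conjugate values there. This is impossible, since $\operatorname{val}_j(Z+c)>\operatorname{val}_j(Z)$. So some loop (7) has $\operatorname{val}_j\le2\sigma$.

The active forks of the loop obtained are $O(r\sigma)$-level and have heights at least $-\sigma_6$. Fast exits occur only unshifted or shifted by $c\ge-2\sigma$. All other inert forks start above $\sigma_6/2$ and are shifted by $O(r\sigma_5)$. Thus every inert fork is above $\sigma_5/2$. Raising the offset by $2\sigma$ gives a $\sigma_1$-state. ∎

## 6 Improving the precision

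**Proof of Lemma 6:** Let $Z$ be an $\omega$-state on $I$, with $n$ forks and $\operatorname{val}_{j^*}(Z)\le0$. We may assume $\lambda\ge\omega\log^2m$. Put

$$H=\tfrac12\omega\log^2m,\qquad\kappa=4n\varepsilon\lambda,\qquad\sigma=10\kappa.$$

Let $n_2$ be the bound on open replacements in Lemma 8, and take $R=\lceil(nn_2+|Y|)\log^3m\rceil$. Then $\sigma_7\le\varepsilon^{1/2}\omega$. It suffices to construct a closed flat zigzag, stopping earlier if an open one already yields a state.

The future of $Z$ is $2\omega$-level. In this proof, call a point *low* if its $j^*$-height is at most $H$. We maintain a loop $Z'$ on a large set $I'$, obtained from $Z$ by moves, with $\operatorname{val}_{j^*}(Z')\le t$. Initially $t=0$.

We also partition the original active forks into *groups*, initially singletons. Descendants inherit their group, and each group stays cyclically consecutive among the active forks. By (1), two low points in the future of one original fork differ by a vector of oscillation at most $4\varepsilon\lambda$. We merge groups only when their futures share a low point. So within every group this oscillation is at most $\kappa$.

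**A round.** Apply moves at low points, valid on $I'$, for as long as possible. Always keep a part with $\operatorname{val}_{j^*}\le t$. In each group $G$ with low forks, choose a $j^*$-lowest fork point $q^G$.

Pass to a large $I''\subseteq I'$ on which all comparisons of the differences $q^G-q^{G'}$ with the numbers $i\kappa$, $|i|\le\sigma_7/\kappa+2$, have constant outcomes. If there is only one group, take $I''=I'$.

Let $q$ be a lowest active fork point on some index of $I''$. Its heights are at most $t+O(\omega)$, so it is low, and it lies within $\kappa$ of the chosen point of its group. Every group is now of one of two kinds on $I''$:

- *near*: its low future points $p$ satisfy $\operatorname{osc}(p-q)\le3\kappa$;
- *far*: all its current forks are at least $q+\sigma_7$.

Groups without low forks are far. Stop if $Z'$ has nontrivial value in $W(q)$, taken with respect to $I''$.

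Otherwise Lemma 5(b) gives a split at $q$ that is valid on $I''$. It is not valid on $I'$, because no move remains. In particular there are at least two groups. By Lemma 5(a), *both* parts have $\operatorname{val}_j<q_j$ for some $j\in I'$. Hence both have $\operatorname{val}_{j^*}\le t+O(\omega)$.

Merge the groups of the two splitting forks. One of the two parts has at most half as many groups as before. Start the next round with that part, on $I''$.

There are at most $1+\log_2n$ rounds. Therefore the total loss of indices is modest, and $t=O(\omega\log m)$ stays far below $H$.

**After the last round.** Suppose first that some one-fork loop on $I''$, at a point $p$, has $\operatorname{val}_j\le p_j+3\lambda$ for some $j$. Translate it to $p=0$, and choose such a loop with least $\operatorname{val}_j$. For the constant offset that makes this value zero, it is closed and flat by (1) and (L). So assume that there is no such loop.

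By (L), replace all descendants of each original fork by a single fork. One-fork loops are trivial at the heights that matter, so the value in $W(q)$ remains nontrivial. For the same reason, each resulting fork $F$ in a far group has $\operatorname{val}_j(F)>q_j+\sigma_7/2$ on all of $I''$.

If $F$ lies at $p$, give it the offset $p+\tau$, where $\tau=\max_j(q_j+\sigma_7/2-p_j)\le2\lambda$. By (1), (L) and our assumption, it is open and flat, with a maximizing index as $j_0$.

Apply Lemma 8 to all these forks. Discard the union of the excluded index sets, which is a fraction $o(1)$, and then fix all signs at once. The remaining set is large. The replacements lie above $q+\sigma_7/3$. Declare their forks inert, which leaves the value in $W(q)$ unchanged.

We now have a loop of at most $nn_2$ forks. Relative to $q$, its future is $4\kappa$-level and its inert forks are above $\sigma_7/3$. On any remaining index $j_0$, it has $\operatorname{val}_{j_0}\le2\sigma$.

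Consider all loops on this set obtainable by deleting forks and changing the words of active forks, while keeping their points. Choose one with least $\operatorname{val}_{j_0}$. A minimum exists because only finitely many future points lie below a given height. Add a constant to the offset so that this minimum becomes zero. By (L), no moves lead to a smaller value of $\operatorname{val}_{j_0}$. This loop is closed and flat. ∎

This completes the proofs of Theorems 1 and 2.

## 7 Learning k-variable patterns

The bound also gives an algorithm, by a prefix computation in the spirit of Angluin's pattern automata [3].

**Theorem 9.** *Fix $k$ and $\alpha>0$. Given $s$ labelled words of length at most $m$, an erasing or nonerasing $k$-variable pattern with the fewest errors can be found in time $(sm)^{O(m^\alpha)}$. On words of length at most $m$, these classes are properly and agnostically learnable, to accuracy $\eta$ with failure probability $\delta$, from $O((m^\alpha+\log(1/\delta))/\eta^2)$ examples.*

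**Proof:** Use the tests from the proof of Theorem 1, and build short patterns from left to right with constants from the sample. For each prefix $\pi$, record its number of constants, the number of occurrences of each variable, and the tests $(u,w)$ for which $u(\pi)$ is a prefix of $w$. Prefixes with equal records still have equal records after the same symbol is appended. So it suffices to keep one prefix per record.

For fixed counts, the prefix condition is a test against a truncation of $w$. Lemma 3 therefore bounds the number of records by $(sm)^{O(m^\alpha)}$.

In the erasing case, repeat this with each set of variables omitted, and append $m+1$ copies of each omitted variable. Add one constant pattern of length $m+1$. The resulting list realizes every possible classification of the sample, so we can select a best one.

The sample bound follows from Theorem 1. Minimizing the empirical error in a class of VC-dimension $d$ is an agnostic learner with $O((d+\log(1/\delta))/\eta^2)$ examples [4]. ∎

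In particular, for no fixed $k$ is the consistency problem or the minimum-error problem NP-hard, unless every problem in NP can be solved in time $2^{O(N^\alpha)}$ for every $\alpha>0$.

## 8 Conclusion

Fixing the number of variables reduces the VC-dimension on words of length $m$ to $m^{o(1)}$, however often the variables repeat. For $k\ge2$ and at least two letters, $vcdws$ is thus superpolynomial and, by [16], at most exponential. We have not determined whether it is exponential. By the reduction in Section 3, a bound on independent systems that depends only on the number of unknowns would show that it is, and would make the algorithm of Theorem 9 polynomial.
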